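# Analogy-preserving Functions: A Short Way to Their Characterization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Analogical proportions can be used to add labeled examples to a small Boolean sample. Couceiro, Hug, Prade and Richard proved that the added labels are correct for every sample exactly when the labeling function is affine. We give a short proof of this theorem that starts from the definitions and treats the Standard and Klein modelings together. If flipping some variable changes the label at one point but not at another, then three equally labeled examples already produce a wrong prediction. No polynomial representation, reduction to fewer variables or inspection of particular functions is needed.

## 1 Introduction

A learner that has few examples may try to build more from those it has. Analogical proportions, read "$\mathbf a$ is to $\mathbf b$ as $\mathbf c$ is to $\mathbf d$", offer one way of doing so: three known examples determine a fourth, together with a tentative label [Bayoudh *et al.*, 2007]. Analogical classifiers can be analyzed as making such an extension first and applying a nearest neighbor rule afterwards [Hug *et al.*, 2016].

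It is then important to know when the tentative labels can be trusted. [Couceiro *et al.*, 2017] call a Boolean function *Analogy Preserving* (AP) if they are correct for every sample. The main theorem of that paper, its Proposition 3, states that the AP functions are exactly the affine ones. Our purpose is to prove this theorem in a simpler way.

Section 2 reviews the earlier proofs and the ideas that we borrow. Section 3 gives the definitions, and Section 4 contains the whole proof. In Section 5 we compare it with the earlier ones and record a by-product.

## 2 Earlier Approaches

Three lines of work bear on the theorem.

1. The original proof [Couceiro *et al.*, 2017] reduces affine functions to parity functions, and shows that these are AP by a three-case argument on Hamming distances. For the converse, it writes a non-affine function in algebraic normal form and fixes variables to lower the degree to 2. It then passes to a function of two variables and checks a list of such functions. A sequel [Couceiro *et al.*, 2018] recalls the result and turns to approximately affine functions.
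2. [Couceiro and Lehtonen, 2024] recover the theorem within a Galois theory of analogical classifiers, as part of a classification for all pairs among five Boolean models of analogy. They use closure under substitution of variables and constants, so that a function can be excluded through one of its minors of small arity.
3. [Couceiro *et al.*, 2020] study nominal attributes, combining the affine form of restrictions to two-valued domains with tools from universal algebra. [Cunha *et al.*, 2025] quote the Boolean theorem and obtain a continuous counterpart from Cauchy's functional equation.

Several of our ingredients are known. Solving an analogical equation by addition modulo 2 goes back to [Klein, 1983], and it is standard that affine functions commute with sums of three terms. It is also classical that a function is affine when each variable either always or never changes its value; see the account of Post's theorem in [Pelletier and Martin, 1990]. Samples of three elements appear in [Couceiro *et al.*, 2017, Proposition 1], and Table 2 of that paper rules out conjunction with three equal labels against one. [Cunha *et al.*, 2025, Section 3] also use, for a conjunction, the fact that a sample labeled 0 throughout can only predict 0.

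What we add is a direct construction of such a misleading sample for an arbitrary non-affine function. We know of no earlier proof of the theorem by this route. None of the results cited above is assumed in what follows.

## 3 Analogical Proportions and Sample Extension

Let $\mathbb B=\{0,1\}$. The symbol $+$ denotes addition modulo 2, applied componentwise in $\mathbb B^m$. We write $\mathbf e_i$ for the $i$-th unit vector, so that $\mathbf x+\mathbf e_i$ is $\mathbf x$ with component $i$ flipped. The definitions below are those of [Couceiro *et al.*, 2017].

### 3.1 Analogical Proportions

The relation $a:b::c:d$ on $\mathbb B$ has two usual modelings.

- In the **Standard** modeling [Miclet and Prade, 2009], it holds when $abcd$ is one of $0000$, $1111$, $0011$, $1100$, $0101$, $1010$.
- In the **Klein** modeling [Klein, 1983], it holds for these six patterns and also for $0110$ and $1001$.

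Fix either modeling. We use only two facts, both visible in these lists. For all $a,b,c,d\in\mathbb B$,

$$a:a::c:c\quad\text{and}\quad a:b::a:b, \tag{1}$$

$$a:b::c:d\ \Longrightarrow\ d=a+b+c. \tag{2}$$

A proportion between vectors means a proportion in every component. Hence (2) also holds in $\mathbb B^m$.

### 3.2 Extensions and AP Functions

Let $f:\mathbb B^m\to\mathbb B$, let $S\subseteq\mathbb B^m$ be a sample, and let $\mathbf x\in\mathbb B^m\setminus S$. A triple $(\mathbf a,\mathbf b,\mathbf c)\in S^3$ proposes the **candidate** $y\in\mathbb B$ for $\mathbf x$ if

$$\mathbf a:\mathbf b::\mathbf c:\mathbf x\quad\text{and}\quad f(\mathbf a):f(\mathbf b)::f(\mathbf c):y. \tag{3}$$

Let $\mathbf E^*_S(f)$ be the set of points outside $S$ that receive at least one candidate. The **analogical extension** of $S$ is $\mathbf E_S(f)=S\cup\mathbf E^*_S(f)$. Each $\mathbf x\in\mathbf E^*_S(f)$ gets an **analogical label** $\overline{\mathbf x}_f$, namely its most frequently proposed candidate, with ties broken at random.

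**Definition 1.** *The extension $\mathbf E_S(f)$ is* **sound** *when every $\mathbf x\in\mathbf E^*_S(f)$ satisfies $\overline{\mathbf x}_f=f(\mathbf x)$. The function $f$ is* **AP** *when every sample $S\subseteq\mathbb B^m$ has a sound extension.*

## 4 The Class of AP Functions

### 4.1 Affine Functions Are AP

A function is **affine** if it can be written as $f(\mathbf x)=\alpha+\alpha_1x_1+\dots+\alpha_mx_m$ with coefficients in $\mathbb B$.

**Proposition 1.** *If $f$ is affine, then $f$ is AP.*

*Proof.* Let $y$ be a candidate for $\mathbf x$, as in (3). Applying (2) to both proportions, and using $\alpha+\alpha+\alpha=\alpha$, we get

$$y=f(\mathbf a)+f(\mathbf b)+f(\mathbf c)=f(\mathbf a+\mathbf b+\mathbf c)=f(\mathbf x).$$

Every candidate is correct, so $\overline{\mathbf x}_f=f(\mathbf x)$. □

### 4.2 The Complete Description

We now come to the main theorem. Table 1 displays the four points used in its proof.

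| | component $i$ | other components | label |
|---|:-:|:-:|:-:|
| $\mathbf a$ | $s$ | $\mathbf u$ | $t$ |
| $\mathbf b$ | $s+1$ | $\mathbf u$ | $t$ |
| $\mathbf c$ | $s$ | $\mathbf v$ | $t$ |
| $\mathbf d$ | $s+1$ | $\mathbf v$ | $t+1$ |

Table 1: The sample $\{\mathbf a,\mathbf b,\mathbf c\}$ gives $\mathbf d$ the wrong label.

**Proposition 2** ([Couceiro *et al.*, 2017])**.** *In both the Standard and the Klein modeling, a function $f:\mathbb B^m\to\mathbb B$ is AP if and only if it is affine.*

*Proof.* One direction is Proposition 1. For the other, let $f$ be AP. We claim that for each $i$, the value $\alpha_i=f(\mathbf x+\mathbf e_i)+f(\mathbf x)$ does not depend on $\mathbf x$.

Suppose it does. Then there are two pairs $\{\mathbf a,\mathbf b\}$ and $\{\mathbf c,\mathbf d\}$, each made of two points that differ exactly in component $i$, such that

$$f(\mathbf a)=f(\mathbf b)=t\quad\text{and}\quad f(\mathbf c)\ne f(\mathbf d)$$

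for some $t\in\mathbb B$. Both labels occur in the second pair, so name its points so that $f(\mathbf c)=t$. Both values of component $i$ occur in the first pair, so name its points so that $a_i=c_i$. Then $b_i=d_i$, while $a_j=b_j$ and $c_j=d_j$ for $j\ne i$. By (1), $\mathbf a:\mathbf b::\mathbf c:\mathbf d$.

Take $S=\{\mathbf a,\mathbf b,\mathbf c\}$. All its labels equal $t$, so $\mathbf d\notin S$. Since $t:t::t:t$ holds, $\mathbf d\in\mathbf E^*_S(f)$. By (2), every candidate proposed from $S$ is $t+t+t=t$. Thus $\overline{\mathbf d}_f=t\ne f(\mathbf d)$, which contradicts soundness and proves the claim.

So flipping component $i$ always adds $\alpha_i$ to the value of $f$. Going from $\mathbf 0$ to $\mathbf x$ by flipping, one at a time, the components with $x_i=1$, we obtain

$$f(\mathbf x)=f(\mathbf 0)+\alpha_1x_1+\dots+\alpha_mx_m.\qquad\square$$

## 5 Comparison and a By-product

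The difficulty of the theorem lies in the Standard modeling. There an analogical equation may have no solution, either for the attributes or for the labels, and a triple for which this happens says nothing about $f$. The two choices of names in the proof remove these obstacles: $f(\mathbf c)=t$ makes the label equation solvable, and $a_i=c_i$ makes the attribute equation solvable. The choices do not conflict, because exchanging $\mathbf a$ and $\mathbf b$ changes no label.

The proofs by sections or minors look for the error in a function of few variables. They must show that a suitable small function exists, that it would inherit the AP property, and that none of the possible small functions is AP. In Table 1, the vectors $\mathbf u$ and $\mathbf v$ may differ in any number of components. The error is therefore exhibited in $f$ itself, and these three steps disappear.

The majority vote needs no separate analysis either, since it is unanimous in both directions of the proof. In particular, the reformulation of AP in terms of quadruples is not needed beforehand. It is a preliminary proposition in [Couceiro *et al.*, 2017] and the definition in [Couceiro and Lehtonen, 2024]. Here it follows from the argument, as condition (ii) below.

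**Corollary 1.** *In either modeling, the following are equivalent for $f:\mathbb B^m\to\mathbb B$:*

*(i) $f$ is affine;*

*(ii) for all $\mathbf a,\mathbf b,\mathbf c,\mathbf x\in\mathbb B^m$ and $y\in\mathbb B$, condition (3) implies $y=f(\mathbf x)$;*

*(iii) $f$ is AP;*

*(iv) $\mathbf E_S(f)$ is sound for every sample $S$ of at most three points on which $f$ is constant.*

*Proof.* The computation in Proposition 1 gives (i) ⇒ (ii). Under (ii) all candidates are correct, which gives (iii), and (iv) is a special case of (iii). The proof of Proposition 2 uses soundness only for the samples described in (iv), so (iv) ⇒ (i). □

## 6 Conclusion

We have derived the theorem of Couceiro, Hug, Prade and Richard from the two facts (1) and (2). A sample with a single label can only predict that label. Soundness therefore forces a variable that has no effect in one context to have no effect in any context, and this makes the function affine. The proof uses nothing about the vote except that it returns one of the candidates, so the class of AP functions is the same for every rule of this kind. The separate question of how often the vote errs for a non-affine function is not addressed here.

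## References

[Bayoudh *et al.*, 2007] S. Bayoudh, H. Mouchère, L. Miclet, and E. Anquetil. Learning a classifier with very few examples: Analogy based and knowledge based generation of new examples for character recognition. In *Proc. ECML'07*, pages 527–534. Springer, 2007.

[Couceiro and Lehtonen, 2024] M. Couceiro and E. Lehtonen. Galois theory for analogical classifiers. *Annals of Mathematics and Artificial Intelligence*, 92, 2024. arXiv:2205.04593.

[Couceiro *et al.*, 2017] M. Couceiro, N. Hug, H. Prade, and G. Richard. Analogy-preserving functions: A way to extend Boolean samples. In *Proc. IJCAI'17*, pages 1575–1581, 2017.

[Couceiro *et al.*, 2018] M. Couceiro, N. Hug, H. Prade, and G. Richard. Behavior of analogical inference w.r.t. Boolean functions. In *Proc. IJCAI'18*, pages 2057–2063, 2018.

[Couceiro *et al.*, 2020] M. Couceiro, E. Lehtonen, L. Miclet, H. Prade, and G. Richard. When nominal analogical proportions do not fail. In *Proc. SUM'20*. Springer, 2020. hal-02864071.

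[Cunha *et al.*, 2025] F. Cunha, Y. Lepage, M. Couceiro, and Z. Bouraoui. Generalizing analogical inference from Boolean to continuous domains. arXiv:2511.10416, 2025.

[Hug *et al.*, 2016] N. Hug, H. Prade, G. Richard, and M. Serrurier. Analogical classifiers: A theoretical perspective. In *Proc. ECAI'16*, pages 689–697. IOS Press, 2016.

[Klein, 1983] S. Klein. Analogy and mysticism and the structure of culture. *Current Anthropology*, 24(2):151–180, 1983.

[Miclet and Prade, 2009] L. Miclet and H. Prade. Handling analogical proportions in classical logic and fuzzy logics settings. In *Proc. ECSQARU'09*, LNCS 5590, pages 638–650. Springer, 2009.

[Pelletier and Martin, 1990] F. J. Pelletier and N. M. Martin. Post's functional completeness theorem. *Notre Dame Journal of Formal Logic*, 31(3):462–475, 1990.
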